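\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{On the divergence between samples from stick-breaking processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirichlet-driven stick-breaking processes form a family of nonparametric priors that runs from the geometric process to the Dirichlet process. Its members have been compared through the Kullback-Leibler divergence between coupled realisations, which depends on the coupling and on an ordering of the weights that is not observed. We ask how far apart these priors are for someone who only sees a sample of size $n$. For every ordered pair in the family we find the asymptotic divergence between the laws of the sample, with its exact constant. Five rates occur: $n$, $\log^3 n$, $\log^2 n$, $\log n\log\log n$ and $\log\log n$. In particular, each intermediate prior predicts data from any member of the family with cumulative regret $O(\log n\log\log n)$, whereas neither endpoint does. The priors are mutually singular, but their parameter can only be learned at rate $(\log\log n)^{-1/2}$. An efficient estimator is obtained by counting multiplicatively independent cluster frequencies.
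\end{abstract}

\section{Introduction}

A stick-breaking prior is specified by the joint law of its length variables. Independent $Be(1,\theta)$ variables give the Dirichlet process \citep{Ferguson,Sethuraman}, and a single such variable repeated forever gives the geometric process \citep{Fuentes}. \citet{GM} connected the two by drawing the length variables from a second Dirichlet process with concentration $\beta$, so that $\beta=0$ and $\beta=\infty$ are the geometric and the Dirichlet case. The intermediate priors are harder to use, and one would like to know what they offer in return.

\citet{PDM} approached this question by letting a member of the family and a geometric process share their atoms, stick by stick, and studying the random Kullback-Leibler divergence between them. When the first length variable is also shared, the mean divergence of the Dirichlet process with respect to the geometric one is $\theta/(\theta+1)$. From this and related bounds they argued that $\beta$ is not worth its cost when $\theta$ is small. Such a comparison involves a coupling and an order of the sticks, and a statistician observes neither. Here we study the divergence $\Dn(\beta\|\alpha)$ between the laws of a sample of size $n$ under the parameters $\beta$ and $\alpha$. It is the expected log Bayes factor between the two priors. It is also the cumulative excess logarithmic loss, or regret, of predicting with $\alpha$ when the data come from $\beta$. Table~\ref{table} gives our answer.

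\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccc}
 & $\alpha=0$ & $0<\alpha<\infty$ & $\alpha=\infty$\\ \hline
$\beta=0$ & $0$ & $\alpha\log\log n$ & $\frac{7\theta}{36}\log^3 n$\\
$0<\beta<\infty$ & $\Delta_\theta(\beta)\,n$ & $(\beta\log\frac{\beta}{\alpha}-\beta+\alpha)\log\log n$ & $\frac{\theta\chi(\beta)}{4}\log^2 n$\\
$\beta=\infty$ & $\Delta_\theta(\infty)\,n$ & $\theta\log n\log\log n$ & $0$
\end{tabular}
\caption{Leading term of $\Dn(\beta\|\alpha)$. The positive constants $\Delta_\theta(\beta)$ and $\chi(\beta)$ are given in Theorems~\ref{th_geo} and~\ref{th_dir}.}
\label{table}
\end{table}

The main obstacle is that, for $\beta<\infty$, the likelihood is a sum over all assignments of clusters to sticks and has no known closed form \citep{GM}; the same difficulty arises for Markov length variables \citep{GLMP}. We know of no earlier determination of the non-zero entries of Table~\ref{table}, even up to constants. The closest work is in the coding of patterns. \citet{SSW} bounded the redundancy of the Ewens predictor over classes of iid sources, \citet{GW} identified the entropy rate of patterns, and \citet{Shamir} estimated the pattern entropy of a fixed geometric law. \citet{Bontemps} showed that the minimax redundancy under an envelope $Ce^{-aj}$ is asymptotic to $\log^2n/(4a)$, and our $\log^2 n$ entry has the same origin. On the Bayesian side, \citet{DMP} found that small values of the length variable add a logarithm to the mean number of clusters of the geometric process, an effect that reappears in our $\log^3n$ entry. Iterated logarithms are familiar from hierarchical processes \citep{CLOP}, where they count observed clusters. In the middle column of Table~\ref{table} the relevant ties are hidden, and have to be recovered from noisy, unordered frequencies.

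Section~\ref{prelim} fixes the notation. Section~\ref{endpoints} treats the divergence with respect to the geometric and the Dirichlet process. Section~\ref{interior} treats the divergence with respect to an intermediate prior, together with the estimation of $\beta$. Section~\ref{discussion} discusses the consequences. All proofs are in the supplementary material, which follows the references.

\section{Preliminaries}
\label{prelim}

\subsection{Stick-breaking processes}

Fix $\theta>0$, let $\nu_0=Be(1,\theta)$, and let $P_0$ be a diffuse distribution on a Polish space. For $\beta\in[0,\infty]$ consider $P=\sum_j w_j\delta_{z_j}$, where the locations $z_j$ are iid from $P_0$ and independent of the weights
\[
w_j=v_jT_{j-1},\qquad T_j=\prod_{i\le j}(1-v_i).
\]
Given a random probability measure $\nu$, the length variables $\bv=(v_j)_{j\geq1}$ are iid from $\nu$. We take $\nu\sim\mathrm{DP}(\beta,\nu_0)$ if $0<\beta<\infty$, $\nu=\nu_0$ if $\beta=\infty$, and $\nu=\delta_v$ with $v\sim\nu_0$ if $\beta=0$. In all cases $v_j\sim\nu_0$ and $\sum_jw_j=1$ almost surely (a.s.). By \citet{BM},
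\begin{equation}
\label{urn}
\Pro(v_{j+1}\in\cdot\mid v_1,\dots,v_j)=\frac{\beta}{\beta+j}\,\nu_0+\frac{1}{\beta+j}\sum_{i\le j}\delta_{v_i},\qquad j\ge1,
\end{equation}
where the right side is $\nu_0$ if $\beta=\infty$.

Call the index $j$ \emph{new} if $v_j\notin\{v_1,\dots,v_{j-1}\}$, and let $K_m$ be the number of new indices up to $m$. By \eqref{urn}, the index $j+1$ is new with probability $\beta/(\beta+j)$, independently of the past, and the values at the new indices are iid from $\nu_0$. We also set
\[
\bar v=\int x\,\nu(dx),\qquad \mu=-\int\log(1-x)\,\nu(dx).
\]

\subsection{The divergence between two samples}

Given $P$, let $X_1,\dots,X_n$ be iid from $P$. Write $X_i=z_{\sigma_i}$, where the allocations $\bs=(\sigma_1,\dots,\sigma_n)$ are conditionally iid from $w=(w_j)$, and put
\[
n_j=\#\{i:\sigma_i=j\},\qquad r_j=\sum_{i\ge j}n_i,\qquad N=\max_i\sigma_i .
\]
The sample reveals the partition $\Pi_n$ of $\{1,\dots,n\}$ induced by its ties. Hence it reveals the positive counts $n_j$, but not their indices. Let $Q_w$ be the law of $\Pi_n$ given $w$, and let $M_n^\beta=\E_\beta Q_w$. Given $\Pi_n$, the distinct observations are iid from $P_0$ under every prior. The Kullback-Leibler divergence between the laws of $(X_1,\dots,X_n)$ under $\beta$ and $\alpha$ is therefore
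\[
\Dn(\beta\|\alpha)=\KL(M_n^\beta\|M_n^\alpha).
\]
By exchangeability, $\Pi_n$ can further be replaced by its unordered block sizes. If $a_s$ denotes the number of blocks of size $s$, the formula of \citet{Ewens} reads
\begin{equation}
\label{esf}
M_n^\infty(a)=\frac{n!}{\theta(\theta+1)\cdots(\theta+n-1)}\prod_{s=1}^n\frac{(\theta/s)^{a_s}}{a_s!},\qquad \sum_s sa_s=n.
\end{equation}

We write $\Ent$ for entropy, $\MI$ for mutual information and $d(\cdot\|\cdot)$ for the binary divergence. We use the following standard properties of $\KL$ \citep[see][]{PW}: the chain rule, convexity, data processing, weak lower semicontinuity, and the variational bound $\KL(M\|M')\ge\E_MF-\log\E_{M'}e^F$. The digamma function is $\psi$ and Euler's constant is $\gamma$. Throughout, $L=\log n$.

\section{Divergence with respect to the geometric and the Dirichlet process}
\label{endpoints}

\subsection{The geometric process}

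Let $w^\downarrow$ be the decreasing rearrangement of $w$, and let $w^{(v)}_j=v(1-v)^{j-1}$. Put $\bar r=\sum_j(j-1)w_j^\downarrow$ and $h(x)=(1+x)\log(1+x)-x\log x$.

\begin{Theo}
\label{th_geo}
For $0<\beta\le\infty$,
\[
\lim_{n\to\infty}\frac{\Dn(\beta\|0)}{n}=\Delta_\theta(\beta):=\E_\beta\Big[\inf_{0<v<1}\KL(w^\downarrow\|w^{(v)})\Big]=\E_\beta[h(\bar r)-\Ent(w)],
\]
and $0<\Delta_\theta(\beta)<\infty$. Moreover, $\Delta_\theta(\infty)\le h(\theta\log2)-\psi(\theta+1)-\gamma$.
\end{Theo}

Thus the loss per observation is the expected divergence of \citet{PDM}, minimised over the matching of the atoms and over the geometric length variable. The minimisation can have a large effect. As $\theta\to\infty$ their value $\theta/(\theta+1)$ tends to one, while our bound on $\Delta_\theta(\infty)$ tends to $1+\log\log2-\gamma\approx0.056$.

\subsection{The Dirichlet process}

Let $g(t)=\int_0^\infty\log(1+tx)e^{-x}dx$.

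\begin{Theo}
\label{th_dir}
For $0<\beta<\infty$,
\[
\Dn(\beta\|\infty)\sim\frac{\E_\beta[1/\mu]}{4}\log^2n=\frac{\theta\chi(\beta)}{4}\log^2n,\qquad \chi(\beta)=\beta\int_0^\infty g(t)e^{-\beta g(t)}\frac{dt}{t}<\infty .
\]
For the geometric process,
\[
\Dn(0\|\infty)=\frac{7\theta}{36}\log^3n+O(\log^2n).
\]
\end{Theo}

Informally, the Dirichlet process has to learn each weight separately. This costs $\frac12\log(nw_j)$ per weight, as in parametric problems \citep{CB}, and the costs add up to about $\log^2n/(4\mu)$. For the geometric process $1/\mu$ is not integrable, and the expectation is dominated by values of $v$ that are negative powers of $n$. The same costs then account for $\frac{3\theta}{36}\log^3n$. The remaining $\frac{4\theta}{36}\log^3n$ comes from clusters whose sizes are too close together for their order to be resolved. Both effects are captured by the next lemma, which holds for arbitrary weights.

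\begin{Lemma}
\label{lem_ewens}
Let $w$ be a deterministic probability vector with positive entries, and let $n\ge3$. Put $x_j=nw_j$, $\varphi_s(x)=e^{-x}x^s/s!$, $\lambda(s)=\sum_j\varphi_s(x_j)$ and $R=\sum_j\min(1,\sqrt{x_j})$. Then
\begin{align}
\KL(Q_w\|M_n^\infty)&=\E\sum_{j:\,n_j\ge1}\log\big(n_j\lambda(n_j)\big)+O(R+L)\label{fine}\\
&=\frac12\sum_j\log^+x_j+O\big(R\log(2R)+L\big),\label{coarse}
\end{align}
where the implied constants depend only on $\theta$.
\end{Lemma}

The proof replaces the sum over assignments by a product, in the spirit of the permanent approximations used for profile likelihoods \citep{ACSS}. It is given, with the proofs of Theorems~\ref{th_geo} and~\ref{th_dir}, in Appendix~\ref{proofs3}.

\section{Divergence with respect to Dirichlet-driven processes}
\label{interior}

In this section $0<\alpha<\infty$. An upper bound is obtained by disclosing the length variables, in order, up to the last occupied stick.

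\begin{Lemma}
\label{lem_stop}
For $0\le\beta\le\infty$,
\[
\Dn(\beta\|\alpha)\le\sum_{j\ge1}\Pro_\beta(N>j)\;d\Big(\frac{\beta}{\beta+j}\Big\|\frac{\alpha}{\alpha+j}\Big).
\]
\end{Lemma}

The next two theorems show that this bound is asymptotically attained, although the sample discloses no length variable.

\subsection{Data from the Dirichlet process}

\begin{Theo}
\label{th_from_dir}
For $0<\alpha<\infty$, we have $\Dn(\infty\|\alpha)\sim\theta\log n\log\log n$.
\end{Theo}

The right side is, to first order, minus the log-probability that the urn \eqref{urn} with parameter $\alpha$ produces $\theta\log n$ values without a tie. The proof shows that this cost cannot be avoided by reordering the clusters or by inserting empty sticks.

\subsection{Data with tied length variables}

Let $\Phi(\beta,\alpha)=\beta\log(\beta/\alpha)-\beta+\alpha$, with $\Phi(0,\alpha)=\alpha$.

\begin{Theo}
\label{th_int}
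For $0\le\beta<\infty$ and $0<\alpha<\infty$,
\[
\Dn(\beta\|\alpha)=\Phi(\beta,\alpha)\log\log n+O(1).
\]
Furthermore, for every $n\ge1$,
\begin{equation}
\label{explicit}
\Dn(\beta\|\alpha)\le\Phi(\beta,\alpha)\big[\log(2+\log n)+\psi(\theta+1)+\gamma+1\big].
\end{equation}
\end{Theo}

For the lower bound we need to count the distinct length variables without knowing the order of the weights. Each $w_j$ is a monomial in the numbers $\xi$ and $1-\xi$, where $\xi$ runs over the distinct length variables. So the multiplicative group generated by $w_1,\dots,w_m$ has rank at most $2K_m$, and we shall see that the deficit stays bounded. This rank does not depend on the order of the generators, and it can be computed from sufficiently accurate approximations to them.

Consider the blocks of $\Pi_n$ with relative frequency at least $n^{-1/5}$. Call a set of such blocks, with relative frequencies $f_1,\dots,f_q$, \emph{free} if
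\[
\Big|\sum_{i=1}^qc_i\log f_i\Big|>n^{-1/6}\quad\text{for all }c\in\mathbb{Z}^q\text{ with }0<\max_i|c_i|\le\exp(L^{1/3}).
\]
The empty set is free. Let $\hat\rho_n$ be the largest cardinality, not exceeding $2\lceil L^{1/4}\rceil$, of a free set. Define
\[
\hat\beta_n=\frac{\hat\rho_n}{2\log\log n},
\]
which does not require knowledge of $\theta$.

\begin{Theo}
\label{th_est}
Let $0<\beta<\infty$. For every sequence $\beta_n\to\beta$, under $M_n^{\beta_n}$,
\[
\sqrt{\log\log n}\,(\hat\beta_n-\beta_n)\xrightarrow{d}\mathcal{N}(0,\beta).
\]
No estimator has this property with a limiting variance smaller than $\beta$. In addition, the laws of $P$ under any two distinct parameters in $[0,\infty]$ are mutually singular.
\end{Theo}

\citet{KH} recovered the concentration of a Dirichlet process by counting the distinct values in a sample from it. Theorem~\ref{th_est} does the same for $\nu$, from which no draw is observed. The results of this section are proved in Appendix~\ref{proofs4}.

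\section{Discussion}
\label{discussion}

Whether the parameter $\beta$ is worth its cost involves two separate questions. The first is whether to use an intermediate prior at all. For every fixed $\theta$, however small, large samples favour doing so. The geometric process has linear regret against all other members of the family, and the Dirichlet process has regret of order at least $\log^2n$. An intermediate prior has regret $O(\log n\log\log n)$ against each member. This complements the conclusion of \citet{PDM}, which concerns closeness in total variation as $\theta\to0$.

The second question is whether the value of the parameter should be tuned, and here little is at stake. If $\theta=1$ and the data come from $\beta=1$, then \eqref{explicit} shows that using $\alpha=2$ costs less than $1.6$ nats in total over the first $10^9$ observations. By data processing, \eqref{explicit} also holds when $P$ is the mixing measure of a mixture model.

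Our lower bounds, in contrast, are asymptotic and concern direct samples from $P$. The estimator $\hat\beta_n$ identifies the information that such samples contain, and is not meant for realistic sample sizes. We have not determined the exact rates for mixture models.

\newpage
\section*{Supplementary material}
\appendix

Below, $C$ and $c$ denote positive constants that may depend on the fixed parameters, but not on $n$. Asymptotic estimates are understood for $n$ large. We often use that a sum $S$ of independent Bernoulli variables satisfies
\begin{equation}
\label{bern}
\Pro(S\ge q)\le(\E S)^q/q!,\qquad q=1,2,\dots,
\end{equation}
and that $\E_\beta K_m\le1+\beta(1+\log m)$.

\section{Auxiliary estimates}

\begin{Lemma}
\label{lem_mom}
If $0<\beta\le\infty$, there is $p\in(1,2)$ with $\E\bar v^{-p}<\infty$. If $0<\beta<\infty$, then $\E[1/\mu]=\theta\chi(\beta)<\infty$.
\end{Lemma}

\begin{proof}
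For $\beta=\infty$ the variable $\bar v$ is a positive constant. Otherwise we use the gamma representation associated with the identity of \citet{CR}. Draw $V\sim\nu_0$, and then a gamma random measure with shape $\beta\nu_0+\delta_V$. Its total mass has the $\mathrm{Gamma}(\beta+1)$ law and is independent of its normalisation. By conjugacy, the normalisation is marginally a $\mathrm{DP}(\beta,\nu_0)$. Since $x^{-p}=\Gamma(p)^{-1}\int_0^\infty t^{p-1}e^{-tx}dt$, for $f>0$ and $0<p<1+\beta$ we obtain
\[
\frac{\Gamma(\beta+1-p)}{\Gamma(\beta+1)}\,\E\Big(\int f\,d\nu\Big)^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}e^{-\beta\E\log(1+tf(V))}\,\E\Big[\frac1{1+tf(V)}\Big]dt .
\]
For $f(x)=x$ the integrand is $O(t^{p-2-\beta}\log t)$ at infinity, which proves the first claim. For $f(x)=-\theta\log(1-x)$ the variable $f(V)$ is standard exponential, and integration by parts gives $\E[1/(1+tf(V))]=g(t)/t$. Taking $p=1$ yields $\E[1/(\theta\mu)]=\chi(\beta)$. This is finite because $\mu\ge\bar v$.
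\end{proof}

\begin{Lemma}
\label{lem_N}
For all $\beta\in[0,\infty]$ and all integers $n,m\ge1$,
\[
\Pro(N>m)\le\frac{n\theta}{\theta+m},\qquad \E\log N\le\log(L+2)+\psi(\theta+1)+\gamma .
\]
With $R$ as in Lemma~\ref{lem_ewens}, $\E[R^2\mid\nu]^{1/2}\le(L+3)/\bar v$. If $\beta>0$ and $p$ is as in Lemma~\ref{lem_mom}, then $\E N^p+\E R^p=O(L^p)$.
\end{Lemma}

\begin{proof}
We have $\Pro(N>m\mid\nu)\le n\E[T_m\mid\nu]=n(1-\bar v)^m$. By Jensen's inequality, $\E(1-\bar v)^m\le\E(1-v_1)^m=\theta/(\theta+m)$. The conditional bound also shows that, given $\nu$, the variable $N$ is stochastically smaller than $(L+1+E)/\bar v$, with $E$ standard exponential. This gives the bound on $\E N^p$. It gives the bound on $\E\log N$ as well, since $-\E\log\bar v\le-\E\log v_1=\psi(\theta+1)+\gamma$. Finally, $w_{j+1}\le T_j$ and Minkowski's inequality yield
\[
\E[R^2\mid\nu]^{1/2}\le\sum_{j\ge0}\min\big(1,\sqrt n\,e^{-j\bar v/2}\big)\le1+\frac{L+2}{\bar v}.
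\]
The bound on $\E R^p$ follows because $p<2$.
\end{proof}

\begin{Lemma}
\label{lem_MI}
The information $\MI(\bv;\bs)$ is $O(L)$ if $\beta=0$, is $o(L^2)$ if $0<\beta<\infty$, and is $O(L^2)$ if $\beta=\infty$.
\end{Lemma}

\begin{proof}
Let $Z$ consist of $N$, the partition of $\{1,\dots,N\}$ given by the ties among $v_1,\dots,v_N$, and the sums $\sum_{j\in B}n_j$ and $\sum_{j\in B}r_{j+1}$ for each class $B$ of this partition. Given $\bv$, the probability of $\bs$ is $\prod_{j\le N}v_j^{n_j}(1-v_j)^{r_{j+1}}$, which depends on $\bs$ only through $Z$. So, given $(\bv,Z)$, the vector $\bs$ is uniform on a finite set determined by $Z$. Hence
\[
\MI(\bv;\bs)\le\Ent(Z)\le\Ent(N)+\E\log N!+2\E[K_N\log(nN+1)],
\]
and $\Ent(N)\le\E\log(N(N+1))=O(\log L)$.

If $\beta=0$, the partition is trivial, so the term $\E\log N!$ can be dropped and $K_N=1$. The bound is then $O(L)$. If $\beta>0$, Lemma~\ref{lem_N} shows that the bound is $O(L^p)+2L\,\E K_N$. For $\beta=\infty$ we have $\E K_N=\E N=O(L)$. For finite $\beta$, note that $\Pro(N>j\mid\bv)$ depends only on $v_1,\dots,v_j$. Therefore
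\[
\E K_N=1+\sum_{j\ge1}\Pro(N>j)\frac{\beta}{\beta+j}\le1+\beta(1+\E\log N)=O(\log L).\qedhere
\]
\end{proof}

\section{Proofs of main results}

\subsection{Proofs of Section~\ref{endpoints}}
\label{proofs3}

\begin{proof}[Proof of Theorem~\ref{th_geo}]
The function $h$ is increasing and concave, $h(0)=0$, and
\[
h(x)=\inf_{0<v<1}\{-\log v-x\log(1-v)\}=\int_0^1\log(1+x/t)\,dt\le1+\log(1+x).
\]
This gives the equality of the two expressions for $\Delta_\theta(\beta)$, and $\Ent(w)\le h(\bar r)$. Both terms are integrable, since $\E\bar r\le\E\sum_jjw_j=\E[1/\bar v]<\infty$.

\emph{Upper bound.} Under the geometric prior, an allocation with $\sum_i(\sigma_i-1)=S$ has probability $\theta n!/\prod_{i=0}^n(S+\theta+i)$. Minus its logarithm equals
\[
\log(1+S/\theta)+\sum_{i=1}^n\log\Big(1+\frac{S+\theta}{i}\Big)\le\log(1+S/\theta)+nh\Big(\frac{S+\theta}n\Big).
\]
Since $Q_w=Q_{w^\downarrow}$, we may generate $Q_w$ from allocations drawn from $w^\downarrow$, for which $S$ has mean $n\bar r$. Convexity, data processing and Jensen's inequality give
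\[
\Dn(\beta\|0)\le\E\big[\log(1+n\bar r/\theta)+nh(\bar r+\theta/n)-n\Ent(w)\big].
\]
As $h$ is subadditive, this is at most $n\Delta_\theta(\beta)+O(L)$.

\emph{Lower bound.} Suppose that $\Pi_n$ has block sizes $s_1\ge\dots\ge s_k$, with $k<n$. Summing over distinct indices $j_1,\dots,j_k$, and using $\sum\prod_iw^{(v)}_{j_i}\le1$, we get
\[
Q_{w^{(v)}}(\Pi_n)=\sum\prod_i\big(w^{(v)}_{j_i}\big)^{s_i}\le\prod_i\big(w^{(v)}_i\big)^{s_i-1}\le e^{-(n-k)h(\bar r_n)},
\]
where $\bar r_n=\sum_i(i-1)(s_i-1)/(n-k)$. The same bound holds for $M_n^0(\Pi_n)$. Under $\beta$ we have $k/n\to0$ and $s_i/n\to w_i^\downarrow$ a.s., so $\liminf\bar r_n\ge\bar r$. By Fatou's lemma,
\[
\liminf_n n^{-1}\E[-\log M_n^0(\Pi_n)]\ge\E h(\bar r).
\]
It remains to subtract $\Ent(\Pi_n)\le\Ent(\bs)=n\E\Ent(w)+\MI(\bv;\bs)$ and to apply Lemma~\ref{lem_MI}.

\emph{The constant.} If $w^\downarrow$ is geometric, the numbers $\log w_j$ span a space of dimension at most two over $\mathbb{Q}$. For $\beta>0$ there are infinitely many new indices, and at each of them $\log w_j$ has a diffuse law given the past. The dimension is thus a.s.\ infinite. Since the infimum over $v$ is attained, at $v=1/(1+\bar r)$, we conclude that $\Delta_\theta(\beta)>0$.

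For $\beta=\infty$ the weights are in size-biased order, so $\E\Ent(w)=-\E\log v_1=\psi(\theta+1)+\gamma$. Up to order, they are the normalised points of a Poisson process with intensity $\theta x^{-1}e^{-x}dx$, and are independent of the sum of these points, which has mean $\theta$. Since $\bar r=\sum_{i<j}\min(w_i,w_j)$,
\[
\theta\,\E\bar r=\theta^2\int_0^\infty x^{-1}e^{-x}(1-e^{-x})\,dx=\theta^2\log2 .
\]
Jensen's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_ewens}]
Let $u(a)=\prod_s\lambda(s)^{a_s}/a_s!$. The counts $(n_j)$ are distributed as independent Poisson variables with means $(x_j)$, conditioned to have sum $n$. The conditioning event has probability $\varphi_n(n)\ge1/(e\sqrt n)$. For the independent variables, a union bound over the disjoint sets of indices on which each value $s$ is taken shows that the multiplicities $a$ have probability at most $u(a)$. Hence $Q_w(a)\le e\sqrt n\,u(a)$. On the other hand, $\sum_au(a)\le\exp\sum_{s\ge1}\lambda(s)\le e^R$. Using Jensen's inequality for the lower bound, we find
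\[
-R\le\E\log\frac{Q_w(a)}{u(a)}\le1+L/2 .
\]
By \eqref{esf}, $\log(u(a)/M_n^\infty(a))=\sum_sa_s\log(s\lambda(s)/\theta)+O(L)$. Since $\E\sum_sa_s\le R$, this proves \eqref{fine}.

Write the main term of \eqref{fine} as $\sum_jt_j$, with $t_j=\E[\Ind_{\{n_j\ge1\}}\log(n_j\lambda(n_j))]$. We bound it in a form that will also serve for Theorem~\ref{th_dir}. If $x_j<1$, then $s\lambda(s)\ge\varphi_s(x_j)$ and $\log s!\le s(s-1)/2$ give
\[
t_j\ge\E\log\varphi_{n_j}(x_j)\ge-x_j+x_j\log x_j-x_j^2/2\ge-3\sqrt{x_j}.
\]
If $x_j\ge1$, let $b_j\ge1$ be the number of indices $i$ with $x_je^{-1/\sqrt{x_j}}\le x_i\le x_j$. For these indices $x_j-x_i\le\sqrt{x_j}$ and $x_i\ge x_j/e$, so $\E(n_j-x_i)^2/x_i\le2e$. Stirling's bound gives
\[
\log\varphi_s(x)\ge-1-\tfrac12\log s-(s-x)^2/x,\qquad s\ge1 .
\]
Keeping only these $b_j$ terms in $\lambda(n_j)$, and bounding their arithmetic mean below by their geometric mean, we obtain
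\[
t_j\ge\Pro(n_j\ge1)\log b_j+\tfrac12\E\log^+n_j-1-2e .
\]
Moreover, $\E\log^+n_j\ge-\log\E[2/(n_j+1)]\ge\log(x_j/2)$. Altogether,
\begin{equation}
\label{low}
\sum_jt_j\ge\sum_{j:\,x_j\ge1}\Big[\tfrac12\log x_j+(1-e^{-x_j})\log b_j\Big]-CR .
\end{equation}

Conversely, suppose that $s\lambda(s)\le A\max(\sqrt s,B)$ for all $s\ge1$, where $A,B\ge1$. For $x_j\ge1$ we use $\log\max(\sqrt s,B)\le\log\max(\sqrt{x_j},B)+s/(2x_j)$. For $x_j<1$ we use $\log\max(\sqrt s,B)\le\log B+s/2$ and $\Pro(n_j\ge1)\le x_j$. This gives
\begin{equation}
\label{up}
\sum_jt_j\le\sum_{j:\,x_j\ge1}\log\max(\sqrt{x_j},B)+\log B\sum_{j:\,x_j<1}x_j+R(1+\log A).
\end{equation}
Since $\varphi_s(x)\le\min(1,x)/\sqrt s$ and $R\ge1$, the choice $A=R$, $B=1$ is always admissible. Now \eqref{coarse} follows from \eqref{low} and \eqref{up}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_dir}]
We have $\Dn(\beta\|\infty)=\E_\beta\KL(Q_w\|M_n^\infty)-\MI(\bv;\Pi_n)$. The last term is at most $\MI(\bv;\bs)$, so by Lemma~\ref{lem_MI} it can be ignored in both parts.

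Let $0<\beta<\infty$. The strong law of large numbers, applied given $\nu$, shows that $-j^{-1}\log w_j\to\mu$ a.s. Consequently
\[
L^{-2}\sum_j\log^+x_j=L^{-2}\sum_j(L+\log w_j)^+\longrightarrow\frac1{2\mu}\quad\text{a.s.}
\]
The left side is at most $R/L$, whose $p$th moment is bounded by Lemma~\ref{lem_N}. So the expectations converge. Also $\E[R\log(2R)]=O(L^p)=o(L^2)$. The first claim follows from \eqref{coarse} and Lemma~\ref{lem_mom}.

Now let $\beta=0$, so that $x_j=nve^{-(j-1)y}$ with $y=-\log(1-v)$. Lemma~\ref{lem_N} gives $R\le(L+3)/v$. By \eqref{coarse}, the range $v>1/2$ contributes $O(L^2)$ to the expectation. If $v<1/n$, then all $x_j<1$ and $R\le2\sqrt{n/v}$. By \eqref{coarse}, this range contributes
\[
O\Big(L+\int_0^{1/n}\sqrt{n/v}\,\log(n/v)\,dv\Big)=O(L).
\]

Suppose then that $1/n\le v\le1/2$, so that $v\le y\le2v$. The function $t\mapsto\varphi_s(e^t)$ is unimodal, has integral $1/s$, and is bounded by $s^{-1/2}$. Summing it over a grid of mesh $y$ gives $\lambda(s)\le1/(sy)+s^{-1/2}$. Hence \eqref{up} applies with $A=2$ and $B=1/v$. In \eqref{low} we have $b_j=1+\lfloor1/(y\sqrt{x_j})\rfloor$, and thus
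\[
\tfrac12\max\big(1,1/(v\sqrt{x_j})\big)\le b_j\le n+1 .
\]
Summing geometric series, $\sum_{x_j<1}x_j\le1/v$ and $\sum_{x_j\ge1}e^{-x_j}\le\sum_{x_j\ge1}x_j^{-1}\le1/v$. The two bounds therefore agree up to $O(L/v)$. With $b=\log(1/v)$, equation \eqref{fine} becomes
\begin{align*}
\KL(Q_w\|M_n^\infty)&=\sum_{j:\,x_j\ge1}\max\big(\tfrac12\log x_j,b\big)+O(L/v)\\
&=\frac1y\int_0^{L-b}\max(t/2,b)\,dt+O(L/v),
\end{align*}
uniformly in $v$. The second step uses that the summand is monotone and at most $L$. We integrate against $\theta(1-v)^{\theta-1}dv$, noting that $(1-v)^{\theta-1}/y=1/v+O(1)$. After rescaling $t$ and $b$ by $L$,
\[
\Dn(0\|\infty)=\theta L^3\iint_{t,b\ge0,\ t+b\le1}\Big[\frac t2+\Big(b-\frac t2\Big)^+\Big]dt\,db+O(L^2).
\]
The integral equals $\frac1{12}+\frac12\int_0^{2/3}(1-\frac{3t}2)^2dt=\frac1{12}+\frac19=\frac7{36}$.
\end{proof}

\subsection{Proofs of Section~\ref{interior}}
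\label{proofs4}

\begin{proof}[Proof of Lemma~\ref{lem_stop}]
Generate $v_1,n_1,v_2,n_2,\dots$ in this order. Given the past, $n_j$ is binomial with parameters $(r_j,v_j)$ under both priors, and $v_{j+1}$ follows \eqref{urn}. The two versions of \eqref{urn} are mixtures of the same two mutually singular measures, so their divergence is the binary divergence in the statement. The variable $N$ is a stopping time that is finite under both priors, and the block sizes are determined by the process stopped at $N$. Apply the chain rule up to time $\min(N,m)$, let $m\to\infty$, and use data processing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_from_dir}]
Under $\beta=\infty$ the points $-\log T_j$, $j\geq1$, form a Poisson process of rate $\theta$. The variable $N-1$ is distributed as the number of these points below the maximum of $n$ independent standard exponentials. Thus $\E N=\theta L+O(1)$ and $\E N^2=O(L^2)$. By Lemma~\ref{lem_stop},
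\[
\Dn(\infty\|\alpha)\le\E[N\log(1+N/\alpha)]\le\E\big[N\log L+N(1+N/\alpha)/L\big]=\theta L\log L+O(L).
\]

For the lower bound fix $\varepsilon\in(0,1/4)$, and put $\delta=n^{-\varepsilon/4}$ and $k_0=\lfloor2\theta L\rfloor$. Call a block \emph{large} if its size is at least $n^\varepsilon$. For an ordering $(s_1,\dots,s_k)$ of the block sizes, let $u_i=s_i/(s_i+\dots+s_k)$. Call the position $i$ a \emph{repetition} if its block is large and $|u_i-u_l|\le3\delta u_l$ for some $l<i$. Let $A_n$ be the event that $\Pi_n$ has at most $k_0$ blocks, that at least $(1-2\varepsilon)\theta L$ of them are large, and that every ordering has fewer than $\varepsilon\theta L$ repetitions. We show that
\begin{equation}
\label{test}
M_n^\infty(A_n)\to1,\qquad M_n^\alpha(A_n)\le\exp\{-(1-4\varepsilon+o(1))\theta L\log L\}.
\end{equation}
This suffices, because data processing gives $\Dn(\infty\|\alpha)\ge-M_n^\infty(A_n)\log M_n^\alpha(A_n)-\log2$, and $\varepsilon$ is arbitrary.

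\emph{The event under the Dirichlet process.} The number of blocks, divided by $L$, tends to $\theta$ \citep{KH}. For $b=o(n)$, the total variation distance between $(a_s)_{s\le b}$ and independent Poisson variables with means $\theta/s$ tends to zero \citep{ABT}. So the first two conditions in $A_n$ hold with probability tending to one.

By \eqref{esf}, the multiset $\{s_1,\dots,s_k\}$ has probability at most $(n/\theta)\prod_i(\theta/s_i)$. We sum this bound over $k\le k_0$, over the at most $2^{k_0}$ choices of $\lceil\varepsilon\theta L\rceil$ positions, and over all sequences with sum $n$ that have repetitions at those positions. The values $s_1,\dots,s_{i-1}$ determine $u_1,\dots,u_{i-1}$ and the denominator of $u_i$. At a repetition, $s_i\ge n^\varepsilon$ must therefore lie in one of at most $k_0$ given intervals of the form $[(1-3\delta)x,(1+3\delta)x]$. The sum of $1/s_i$ over these values is at most $8k_0\delta$. At any other position the sum is at most $1+L$. The total is at most $e^{O(L\log L)}\delta^{\varepsilon\theta L}$, which tends to zero.

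\emph{The event under $\alpha$.} Put $m=\lceil e^{L^2}\rceil$ and $\eta=n^{-\varepsilon/2}$. Outside an event of probability at most $e^{-cL^2}$, the following hold:
\begin{enumerate}
\item[(a)] $N\le m$;
\item[(b)] $|n_j-r_jv_j|\le\delta r_jv_j$ for every $j\le m$ with $n_j\ge n^\varepsilon$;
\item[(c)] $n_j\ge1$ for every $j\le m$ with $r_j\ge n^\varepsilon$ and $v_j\ge\eta$;
\item[(d)] fewer than $\varepsilon\theta L$ distinct values among $v_1,\dots,v_m$ are smaller than $\eta$.
\end{enumerate}
Statement (a) follows from Lemma~\ref{lem_N}. For (b) and (c), recall that $n_j$ is conditionally binomial. By Chernoff's bounds, (b) fails at a given $j$ with conditional probability at most $2e^{-\delta^2n^\varepsilon/18}$ if $r_jv_j\ge n^\varepsilon/6$, and at most $2^{-n^\varepsilon}$ otherwise. Statement (c) fails at a given $j$ with probability at most $e^{-n^{\varepsilon/2}}$. These bounds survive a union over $j\le m$. For (d), the events $\{j\text{ is new},\ v_j<\eta\}$, $j\le m$, are independent and their probabilities add up to $O(\eta L^2)$, so \eqref{bern} applies.

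Assume $A_n$ and (a)--(d), and order the blocks by their sticks. The ratio $u_i$ of the block on stick $j$ is then $n_j/r_j$. By (b), a large block is a repetition whenever it shares its length variable with an earlier large block. The large blocks thus carry at least $(1-3\varepsilon)\theta L$ distinct length variables. By (d), at least $q=\lceil(1-4\varepsilon)\theta L\rceil$ of these lie in $[\eta,1]$. By (c), every stick with $v_j\ge\eta$ up to the last large block is occupied, so there are at most $k_0$ such sticks.

It follows that the first $k_0$ terms of the subsequence $(v_j:v_j\ge\eta)$ contain $q$ distinct values. This subsequence is conditionally iid from the normalised restriction of $\nu$ to $[\eta,1]$, which is a Dirichlet process with concentration at most $\alpha$. By \eqref{bern}, the probability of seeing $q$ distinct values is at most
\[
\frac{(1+\alpha+\alpha\log k_0)^q}{q!}=\exp\{-(1-4\varepsilon+o(1))\theta L\log L\}.
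\]
This proves \eqref{test}.
\end{proof}

The last two theorems rest on the following lemma, for which we need some notation. Let $\hat w_j=n_j/n$. For $q=1,2,3$ put $J_q=\{j:\hat w_j\ge n^{-q/10}\}$ and $k_q=|J_q|$. For $t\in\mathbb{Z}$ let $m_t=\lceil e^tL\rceil$. Let $\tau$ be the least integer $t\ge0$ such that $m_{-t}\le k_1$ and $k_3\le m_t$, with $\tau=\infty$ if there is none. Note that $\tau$ is a function of $\Pi_n$. Set $t^*=\lfloor\frac12\log L\rfloor$, $\kappa=\lceil L^{1/4}\rceil$, and
\[
\rho_m=\#\{j\le m:\ j\text{ or }j-1\text{ is new}\},\qquad U_m=\#\{j\le m:\ j\text{ and }j-1\text{ are new}\},
\]
where the index $0$ is not new. Then
\begin{equation}
\label{rho}
\rho_m=K_m+K_{m-1}-U_m\ge2K_m-1-U_m .
\end{equation}
For $\beta<\infty$ the variable $U_\infty$ has exponential moments of all orders. Indeed, its terms with $j$ even are independent Bernoulli variables with summable means, and so are its terms with $j$ odd.

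\begin{Lemma}
\label{lem_rank}
Let $0\le\beta<\infty$. For $n$ large there is an event $G$ with $\Pro_\beta(G^c)\le2L^{-\kappa/5}$ such that
\begin{equation}
\label{sandwich}
\rho_{m_{-t}}\le\hat\rho_n\le2K_{m_t}\qquad\text{on }G\cap\{\tau=t\},\quad 0\le t\le t^* .
\end{equation}
The event $G^*=G\cap\{\tau\le t^*\}$ has probability $1-O(L^{-1/2})$, and
\begin{equation}
\label{tight}
\E_\beta\big[\big(|\hat\rho_n-2K_{m_0}|+\tau\big)\Ind_{G^*}\big]=O(1).
\end{equation}
These estimates are uniform for $\beta$ in bounded sets.
\end{Lemma}

\begin{proof}
\emph{Step 1: the event $G$.} Put $\ell=\lceil L^2\rceil$ and $W=\exp(L^{1/3})$. Let $\xi_1,\xi_2,\dots$ be the distinct length variables in order of appearance, which are iid from $\nu_0$. If $\beta=0$, complete the list with independent draws from $\nu_0$. Let $\zeta\in\mathbb{R}^{2\kappa}$ have coordinates $\log\xi_i$ and $\log(1-\xi_i)$, for $i\le\kappa$. Define $G$ by the conditions
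\begin{enumerate}
\item[(G1)] $\sup_j|\hat w_j-w_j|\le n^{-2/5}$;
\item[(G2)] $v_j\ge n^{-1/20}$ for all $j\le\ell$;
\item[(G3)] $K_\ell\le\kappa$;
\item[(G4)] $|\langle u,\zeta\rangle|>n^{-1/7}$ for all $u\in\mathbb{Z}^{2\kappa}$ with $0<\|u\|_\infty\le2\kappa\ell W$.
\end{enumerate}
Since $\E\sum_j(\hat w_j-w_j)^2\le1/n$, condition (G1) fails with probability at most $n^{-1/5}$. Condition (G2) fails with probability $O(\ell n^{-1/20})$. By \eqref{bern}, (G3) fails with probability at most $(C\log L)^\kappa/\kappa!\le L^{-\kappa/5}$.

For (G4), let $f(x)=a\log x+b\log(1-x)$ with $(a,b)\in\mathbb{Z}^2\setminus\{0\}$, and let $0<\delta<1$. We have $|f'(x)|\ge|a-(a+b)x|$, which is at least $\sqrt\delta$ outside an interval of length $2\sqrt\delta$. For any real $s$, the set $\{|f-s|\le\delta\}$ therefore has length at most $6\sqrt\delta$, and $\nu_0$-measure $O(\delta^{\min(1,\theta)/2})$. Conditioning on all the $\xi_i$ but one, we see that a given $u\ne0$ violates (G4) with probability $O(n^{-c})$, uniformly in $u$. There are only $\exp(O(L^{7/12}))=n^{o(1)}$ such vectors. The bound on $\Pro(G^c)$ follows.

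\emph{Step 2: locating the observed blocks.} In this step and the next we work on $G^*$, where $k_3\le m_{t^*}<\ell$. Let $j\in J_q$ with $q\in\{1,2\}$. For $i\le\min(j,\ell)$, condition (G2) gives $w_i=v_iT_{i-1}\ge n^{-1/20}w_j$. By (G1),
\[
\hat w_i\ge\tfrac12n^{-q/10-1/20}-n^{-2/5}\ge n^{-(q+1)/10}.
\]
Thus $\{1,\dots,\min(j,\ell)\}\subset J_{q+1}$. Since $k_{q+1}<\ell$, this forces $j\le k_{q+1}$ and $\{1,\dots,j\}\subset J_{q+1}$. Applying this to the largest elements of $J_1$ and $J_2$, we get
\begin{equation}
\label{incl}
\{1,\dots,k_1\}\subset J_2\subset\{1,\dots,k_3\}.
\end{equation}

\emph{Step 3: $\hat\rho_n$ is a rank.} By (G3), for $j\le\ell$ we can write $\log w_j=\langle e_j,\zeta\rangle$, where $e_j\in\mathbb{Z}^{2\kappa}$ counts the factors of each kind in $v_j\prod_{i<j}(1-v_i)$. In particular $\|e_j\|_1=j\le\ell$. Let $S\subset J_2$ with $|S|\le2\kappa$. By (G1), $|\log\hat w_j-\log w_j|\le2n^{-1/5}$ for $j\in J_2$. For integers $|c_j|\le W$ it follows that
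\[
\Big|\sum_{j\in S}c_j\log\hat w_j-\Big\langle\sum_{j\in S}c_je_j,\zeta\Big\rangle\Big|\le4\kappa Wn^{-1/5}=o(n^{-1/6}).
\]
If the vectors $(e_j)_{j\in S}$ are linearly independent, (G4) shows that $S$ is free. If they are dependent, Cramer's rule gives a non-trivial relation whose non-zero coefficients are, up to sign, minors of the matrix $(e_j)_{j\in S}$. These are integers bounded by $\ell^{2\kappa}\le W$, so $S$ is not free. Hence $\hat\rho_n$ is the rank of $(e_j)_{j\in J_2}$.

The vectors $e_1,\dots,e_m$ involve at most $2K_m$ coordinates. If $j$ is new, then $e_j$ is the first vector to involve the coordinate $\log v_j$. If $j-1$ is new, then $e_j$ is the first to involve the coordinate $\log(1-v_{j-1})$. So the rank of $e_1,\dots,e_m$ lies between $\rho_m$ and $2K_m$. Together with \eqref{incl}, this proves \eqref{sandwich}.

\emph{Step 4: the tail of $\tau$.} Let $0\le t\le t^*$ and work on $G$. If $k_3>m_t$, then some $j>m_t$ belongs to $J_3$, and so $T_{m_t}\ge w_j\ge1/n$. By the inequalities of Markov and H\"older,
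\[
\Pro(T_{m_t}\ge1/n)\le e\,\E T_{m_t}^{1/L}\le e\,\E(1-v_1)^{m_t/L}\le e\theta e^{-t}.
\]
If $T_{m_{-t}}\ge n^{-1/30}$, then (G2) gives $w_j\ge n^{-1/12}$ for all $j\le m_{-t}$, and so $k_1\ge m_{-t}$. By Markov's inequality,
\[
\Pro(-\log T_{m_{-t}}>L/30)\le\frac{30m_{-t}}{\theta L}\le Ce^{-t}.
\]
Hence $\Pro(G,\tau>t)\le Ce^{-t}$, which for $t=t^*$ gives the claim on $\Pro(G^*)$. On $G\cap\{\tau=t\}$, \eqref{rho} and \eqref{sandwich} give
\[
|\hat\rho_n-2K_{m_0}|\le2(K_{m_t}-K_{m_{-t}})+U_\infty+1 .
\]
The right side has second moment $O((1+t)^2)$. By the Cauchy-Schwarz inequality, the left side of \eqref{tight} is at most $C\sum_{t\ge0}(1+t)e^{-t/2}$.

The parameter $\beta$ entered these bounds only through the probabilities $\beta/(\beta+j)$, which increase with $\beta$. This gives the uniformity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_int}]
Since
\[
d\Big(\frac{\beta}{\beta+j}\Big\|\frac{\alpha}{\alpha+j}\Big)=\frac{\beta}{\beta+j}\log\frac\beta\alpha+\log\frac{\alpha+j}{\beta+j}\le\frac{\Phi(\beta,\alpha)}{\beta+j},
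\]
Lemma~\ref{lem_stop} gives $\Dn(\beta\|\alpha)\le\Phi(\beta,\alpha)(1+\E_\beta\log N)$. Now \eqref{explicit} follows from Lemma~\ref{lem_N}.

For the lower bound we may assume $\omega:=\beta/\alpha\ne1$. With the convention $0^0=1$, define the statistic
\[
Y=\omega^{(\hat\rho_n-2)^+/2}\,L^{\alpha-\beta}\,e^{-(|\beta-\alpha|+1)\tau}\,\Ind_{\{\tau\le t^*\}} .
\]
The variational bound with $F=\log(1+Y)$ gives
\[
\Dn(\beta\|\alpha)\ge\E_\beta[\Ind_{G^*}\log Y]-\log(1+\E_\alpha Y).
\]
Under $\beta$, the variable $K_{m_0}$ has mean $\beta\log L+O(1)$ and second moment $O(\log^2L)$. If $\beta>0$, Lemma~\ref{lem_rank} therefore shows that the first term equals $\Phi(\beta,\alpha)\log L+O(1)$. The same holds if $\beta=0$, because then $\hat\rho_n\le2$ on $G^*$. It remains to prove that $\E_\alpha Y=O(1)$.

We apply Lemma~\ref{lem_rank} under $\alpha$. Since $Y\le\max(1,\omega)^\kappa L^\alpha$, we have $\E_\alpha[Y\Ind_{G^c}]\to0$. The likelihood ratio of $\beta$ against $\alpha$ for the set of new indices up to $m$ is
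\[
\omega^{K_m-1}\prod_{j=1}^{m-1}\frac{\alpha+j}{\beta+j},
\]
and the product is at least $cm^{\alpha-\beta}$. For any non-negative function $\phi$ of this set, it follows that
\begin{equation}
\label{tilt}
\E_\alpha[\omega^{K_m-1}\phi]\le Cm^{\beta-\alpha}\,\E_\beta\phi .
\end{equation}
On $G\cap\{\tau=t\}$, with $t\le t^*$, inequality \eqref{sandwich} gives $\omega^{(\hat\rho_n-2)^+/2}\le\omega^{K_m-1}\phi$ for the following choices.
\begin{itemize}
\item If $\omega>1$, take $m=m_t$ and $\phi=1$.
\item If $0<\omega<1$, take $m=m_{-t}$ and $\phi=\omega^{-(1+U_m)/2}$, and use \eqref{rho}.
\item If $\omega=0$, take $m=m_{-t}$ and $\phi=1$. Indeed, $m\ge3$, so $\rho_m\le2$ forces $K_m=1$.
\end{itemize}
In each case $\E_\beta\phi$ is bounded uniformly in $m$, and $(m/L)^{\beta-\alpha}\le Ce^{|\beta-\alpha|t}$. By \eqref{tilt}, $\E_\alpha[Y\Ind_{G\cap\{\tau=t\}}]\le Ce^{-t}$. Summing over $t$ completes the proof.
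\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_est}]
Under $\beta_n$, the variable $K_{m_0}$ is a sum of independent Bernoulli variables, and its mean and variance are both $\beta_n\log L+O(1)$. By Lemma~\ref{lem_rank}, the difference $\hat\rho_n/2-K_{m_0}$ is bounded in probability. The Lindeberg central limit theorem gives the stated limit.

Suppose that another estimator $\tilde\beta_n$ has the same property with variance $s^2$, and take $\beta_n=\beta+(\log L)^{-1/2}$. Then $\sqrt{\log L}\,(\tilde\beta_n-\beta)$ converges to $\mathcal{N}(1,s^2)$ under $\beta_n$, and to $\mathcal{N}(0,s^2)$ under $\beta$. Lower semicontinuity, data processing and \eqref{explicit} give
\[
\frac1{2s^2}\le\liminf_n\Dn(\beta_n\|\beta)\le\frac1{2\beta},
\]
so that $s^2\ge\beta$.

Finally, Lemma~\ref{lem_rank} shows that $\hat\beta_n$ is also consistent at $\beta=0$. So the total variation distance between $M_n^\beta$ and $M_n^\alpha$ tends to one for distinct finite parameters. By \eqref{test}, the same is true for $\beta=\infty$ and $0<\alpha<\infty$. It is also true for $\beta=\infty$ and $\alpha=0$: statements (a) and (b) in the proof of Theorem~\ref{th_from_dir} still hold with probability tending to one, and together with $A_n$ they force more than one distinct length variable. By data processing, any two of the priors are at total variation distance one, that is, they are mutually singular.
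\end{proof}

\end{document}
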